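\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[top=3cm, bottom=3cm, left=3.25cm, right=3.25cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\ind}{\boldsymbol 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\OO}{\mathsf O}
\newcommand{\oo}{\mathsf o}
\newcommand{\Op}{\mathsf O_p}
\newcommand{\op}{\mathsf o_p}
\newcommand{\TT}{\mathsf T}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\tand}{\widetilde\land}
\allowdisplaybreaks

\title{\textbf{A short proof of the Brownian bridge limit in volatility
change point detection for linear parabolic SPDEs}}
\author{Claude}
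\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tonaki, Kaino and Uchida introduced a CUSUM test for constant volatility in a
discretely observed linear parabolic SPDE and showed that its null limit is the
Kolmogorov distribution. We give a short proof of their theorem for all space
dimensions and damping parameters. Discrete orthogonality of sines and a
telescoping sum reduce the statistic to a CUSUM of squares of independent normal
variables, to which Donsker's theorem applies. The same reduction yields
consistency. It requires less of the initial value and of the spatial grid, and
it accounts for a sampling condition that the original statements leave implicit.

\begin{center}
\textbf{Keywords and phrases}
\end{center}
Aliasing, CUSUM of squares, Donsker's theorem, Ornstein-Uhlenbeck process,
stochastic partial differential equations, volatility change.
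\end{abstract}

\section{Introduction}
A classical way to detect a change of variance is to compare the partial sums of
the squared observations with a straight line. For independent normal
observations, the largest normalized deviation converges in law to the supremum
of the absolute value of a Brownian bridge (Incl\'an and Tiao \cite{IT}).
Related procedures for the volatility of a diffusion were developed by
De Gregorio and Iacus \cite{DI}, among others.

Tonaki, Kaino and Uchida \cite{TKU} carried this method over to the SPDE
\begin{equation}\label{spde}
\dd X_t(y) = -A_\theta X_t(y)\,\dd t + \sigma(t)\,\dd W_t^Q(y),
\quad (t,y) \in [0,1] \times D,
\end{equation}
on $D = (0,1)^d$ with zero boundary values. Here
$-A_\theta = \theta_2 \triangle + \theta_1 \cdot \nabla + \theta_0$ has unknown
coefficients $\theta_2 > 0$, $\theta_1 \in \mathbb R^d$ and
$\theta_0 \in \mathbb R$, the volatility $\sigma$ is deterministic, and $X_0$ is
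an $L^2(D)$-valued random variable independent of the noise $W^Q$. Their
statistic is the CUSUM of the squared increments of $\widehat x_\ell$, a
data-based approximation of one Fourier coordinate $x_\ell$ of $X$. Such
approximations were used for estimation by Kaino and Uchida \cite{KU}, who
built on Bibinger and Trabs \cite{BT}.

The only proof of the null limit known to us is that of \cite{TKU}. Like
\cite{KU}, it bounds the discretization error in $\widehat x_\ell$ by the
oscillation of $X$ over a grid cell. That bound is too weak for the product of
the error and the increments of $x_\ell$ to be removed by the Schwarz inequality.
The product is treated instead through conditional moments, two case-by-case
expansions of mixed fourth moments, and Lenglart's inequality. A martingale
functional central limit theorem and a further martingale estimate for the drift
then give the limit.

Our purpose is to replace these steps by two identities.
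\begin{enumerate}
\item[(i)]
In space, the Riemann sum for $x_\ell$ equals $x_\ell$ plus a signed sum of
coordinates indexed by a sparse set of high frequencies. The error is therefore
much smaller than the oscillation of $X$ suggests, and the Schwarz inequality
does suffice.
\item[(ii)]
In time, the squared increments of $x_\ell$ differ from squares of independent
normal variables by terms that telescope up to a negligible remainder. This
removes the drift path by path.
\end{enumerate}
The identity in (i) is the classical aliasing formula. For the stochastic heat
equation on an interval, Hildebrandt \cite{H} used it for simulation, extending
an idea of Davie and Gaines \cite{DG}, and Hildebrandt and Trabs
\cite[Section 3.2]{HT} used it to approximate Fourier coordinates in nonparametric
estimation. The identity in (ii) is elementary algebra for a first order
autoregression, whose innovations also appear in \cite{TKU}. Our contribution is
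the observation that these identities and one standard second moment bound prove
the theorem. No result of \cite{TKU} is used.

Section \ref{sec2} describes the test and states the theorems.
Section \ref{sec3} illustrates the sampling conditions.
All proofs are in Section \ref{sec4}.

\section{Main results}\label{sec2}
We keep the setting of \cite{TKU}. Write $|\cdot|$ for the Euclidean norm and
$\kappa^* = \theta_1/\theta_2$. For $l \in \mathbb N^d$, put
\begin{equation*}
e_l(y;\kappa) = 2^{d/2} \ee^{-\kappa^\TT y/2} \prod_{k=1}^d \sin(\pi l_k y^{(k)}),
\quad
\lambda_l = \theta_2 \pi^2 |l|^2 + \frac{|\theta_1|^2}{4\theta_2} - \theta_0 .
\end{equation*}
The functions $e_l = e_l(\cdot\,;\kappa^*)$ satisfy $A_\theta e_l = \lambda_l e_l$
and form an orthonormal basis for the inner product
$\langle f,g \rangle = \int_D f(y) g(y) \ee^{(\kappa^*)^\TT y}\,\dd y$.
The smallest eigenvalue is assumed positive, so $\lambda_l/|l|^2$ lies between
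two positive constants. The noise is
\begin{equation*}
W_t^Q = \sum_{l \in \mathbb N^d} \gamma_l^{-\alpha/2} w_l(t) e_l,
\quad \alpha \ge 0, \quad s := 1 + \alpha - \frac d2 > 0,
\end{equation*}
where the $w_l$ are independent standard Brownian motions and $\gamma_l/|l|^2$
also lies between two positive constants. With
$\beta_l(t) = \sigma(t) \gamma_l^{-\alpha/2}$, the coordinates
$x_l(t) = \langle X_t, e_l \rangle$ of the mild solution are continuous
Ornstein-Uhlenbeck processes:
\begin{equation}\label{OU}
x_l(t) = \ee^{-\lambda_l (t-t')} x_l(t')
+ \int_{t'}^t \beta_l(v) \ee^{-\lambda_l (t-v)}\,\dd w_l(v),
\quad 0 \le t' \le t \le 1 .
\end{equation}
The point values of the field are $X_t(y) = \sum_l x_l(t) e_l(y)$. Under [A1]
below, this series converges in mean square (Lemma \ref{lem}).

The data are the values of $X$ at the times $i/N$, $0 \le i \le N$, and the sites
$y_j = (j_1/M_1, \ldots, j_d/M_d)$, where $j$ ranges over
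$\mathbb M_d = \prod_{k=1}^d \{1,\ldots,M_k\}$. Let
$D_j = \prod_{k=1}^d [(j_k-1)/M_k, j_k/M_k]$ and $M_{(1)} = \min_k M_k$.
For $n \le N$, the test uses the times
\begin{equation*}
t_i = i \Delta_n \quad (0 \le i \le n), \qquad
\Delta_n = \frac 1N \biggl\lfloor \frac Nn \biggr\rfloor,
\end{equation*}
and the increments $\Delta_i^n f = f(t_i) - f(t_{i-1})$. The last of these times
satisfies $1/2 < n\Delta_n \le 1$. Limits are taken along a sequence of designs
with $n \to \infty$ and $M_{(1)} \to \infty$. For $0 < h < 1$, the symbol
$h^{a \tand b}$ means $h^{a \land b}$ if $a \ne b$ and $h^b \log(1/h)$ if $a = b$.
For $L > 1$, we put $L^{a \tand b} = 1/(1/L)^{a \tand b}$.

\subsection{The limit under constant volatility}
The hypotheses are
\begin{equation*}
H_0: \sigma(t) \equiv \sigma^*
\qquad \text{and} \qquad
H_1: \sigma(t) = \sum_{p=1}^{r+1} \sigma_p^\dag \ind_{[\tau_{p-1},\tau_p)}(t),
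\end{equation*}
where $r \ge 1$, $0 = \tau_0 < \cdots < \tau_{r+1} = 1$, all levels are positive,
$\sigma_p^\dag \ne \sigma_{p+1}^\dag$, and the last interval includes $1$.
Fix any $\ell \in \mathbb N^d$ and put
$\beta_\ell^* = \sigma^* \gamma_\ell^{-\alpha/2}$. Four conditions are needed.

\begin{description}
\item[{[A1]}] At least one of the following is true.
\begin{enumerate}
\item[a)] The $x_l(0)$ are independent and centered, and
$\sup_l \lambda_l^{1+\alpha} \EE[x_l(0)^2] < \infty$.
\item[b)] $\EE[\sum_l \lambda_l^{1+\alpha} x_l(0)^2] < \infty$.
\end{enumerate}
\item[{[A2]}] An estimator $\widehat\kappa$ satisfies
$R(\widehat\kappa - \kappa^*) = \Op(1)$ for some rate $R = R_{M,N} \to \infty$.
\item[{[A3]}] $n^2 \Delta_n^{s \tand 1}/R^2 \to 0$ and
$n^{3/2}/M_{(1)}^{(2s) \tand 2} \to 0$.
\item[{[B]}] An estimator $\widehat\beta_\ell^2$ satisfies
$\widehat\beta_\ell^2 \pto (\beta_\ell^*)^2$ under $H_0$.
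\end{description}

Let $h(y;\kappa) = e_\ell(y;\kappa) \ee^{\kappa^\TT y}$. The approximate coordinate
process and the statistic of \cite{TKU} are
\begin{gather*}
\widehat x_\ell(t) = \sum_{j \in \mathbb M_d} X_t(y_j)
\int_{D_j} h(y;\widehat\kappa)\,\dd y,
\qquad
\widehat Q_k = \sum_{i=1}^k (\Delta_i^n \widehat x_\ell)^2,
\\
T_n = \frac{U_n}{\widehat\beta_\ell^2},
\qquad
U_n = \sqrt{\frac n2} \max_{1 \le k \le n}
\Bigl| \widehat Q_k - \frac kn \widehat Q_n \Bigr| .
\end{gather*}
Below, $B^\circ$ is a standard Brownian bridge.

\begin{thm}\label{th1}
Under $H_0$, conditions [A1]--[A3] and [B] imply
\begin{equation*}
\frac{T_n}{n\Delta_n} \dto \sup_{t \in [0,1]} |B^\circ(t)| .
\end{equation*}
In particular, $T_n \dto \sup_{t \in [0,1]} |B^\circ(t)|$ if and only if
$n\Delta_n \to 1$.
\end{thm}

\begin{rmk}\label{rmk1}
\begin{enumerate}
\item[(i)]
This is Theorem 2.1 of \cite{TKU} with the factor $n\Delta_n$ made visible.
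The condition $n\Delta_n \to 1$ holds if $n$ divides $N$ or if $n/N \to 0$.
It is not listed in \cite{TKU}, but it is used in the proof of (5.1) there, where
$\Delta_n \lfloor nt \rfloor \cdot n\Delta_n$ is taken to converge to $t$.
Subsection \ref{sec3-2} shows that the other assumptions do not imply it.
Theorem \ref{th1} covers every design, whether or not $n\Delta_n \to 1$.

\item[(ii)]
Conditions [A2], [A3] and [B] are those of \cite{TKU}. Our [A1] is weaker than
theirs, which also asks for $\EE[x_\ell(0)^4] < \infty$ and for independence in
case b). Estimators satisfying [A2] for $d = 1, 2$ are given in the appendices
of \cite{TKU}.

\item[(iii)]
The proofs use [A3] only through its consequence
\begin{equation}\label{eps}
\varepsilon_n := n^2 \Delta_n^{s \tand 1}
\biggl( \frac 1{R^2} + \frac 1{M_{(1)}^2} \biggr)
+ \frac{n^2}{M_{(1)}^{2(1+\alpha)}} \to 0 .
\end{equation}
Hence \eqref{eps} may replace [A3] in Theorems \ref{th1} and \ref{th2}.
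\end{enumerate}
\end{rmk}

\subsection{The power of the test}
Under the alternative, [B] is replaced by its counterpart from \cite{TKU}.
\begin{description}
\item[{[C]}] Under $H_1$, $\widehat\beta_\ell^2$ converges in probability to a
positive constant.
\end{description}

\begin{thm}\label{th2}
Under $H_1$, let [A1]--[A3] and [C] hold, and let $\liminf n\Delta_n > \tau_1$.
Then $\PP(T_n \ge K) \to 1$ for every $K > 0$.
\end{thm}

\begin{rmk}
The condition on $n\Delta_n$ says that the times used by the test extend beyond
the first change. It is automatic when $n\Delta_n \to 1$, which is the case
proved in Theorem 2.2 of \cite{TKU}. It cannot simply be omitted, as
Subsection \ref{sec3-2} shows.
\end{rmk}

\section{Examples}\label{sec3}
\subsection{Space-time white noise with $d = 1$}
Let $d = 1$ and $\alpha = 0$, so that $s = 1/2$, and write $M = M_1$.
Both [A3] and \eqref{eps} require $n^{3/2}/R^2 \to 0$. For the spatial grid,
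[A3] requires $n^{3/2}/M \to 0$, whereas \eqref{eps} requires only $n/M \to 0$.
For the design $n = 400$, $M = 10^4$ simulated in \cite{TKU}, these two ratios are
$0.8$ and $0.04$.

\subsection{A design with $n\Delta_n \not\to 1$}\label{sec3-2}
In the same model, take $X_0 = 0$, $n = 2q$, $N = 3q$ and $M = N^2$ with
$q \to \infty$. Treat $\kappa^*$ and $\sigma^*$ as known, and set
$\widehat\kappa = \kappa^*$, $R = N$ and $\widehat\beta_\ell^2 = (\sigma^*)^2$.
Then [A1]--[A3], [B] and [C] hold, also in the form given in \cite{TKU}, but
$n\Delta_n = 2/3$. The null limit of $T_n$ is therefore
$\frac 23 \sup_t |B^\circ(t)|$. An alternative with $\sigma_1^\dag = \sigma^*$ and
$\tau_1 > 2/3$ does not alter the law of $T_n$.

\section{Proofs}\label{sec4}
The notation $a \lesssim b$ means $a \le Cb$ with a constant $C$ that depends only
on the model and on $\ell$. Throughout, $n \ge 2$ and
$M_{(1)} > \max\{2,\ell_1,\ldots,\ell_d\}$. We drop the index $\ell$ from
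$x_\ell$, $\widehat x_\ell$, $\lambda_\ell$, $\beta_\ell$ and $w_\ell$.

\subsection{Proof of Theorem \ref{th1}}
Put $u = \lambda \Delta_n \le \lambda/n$ and
\begin{equation*}
\zeta_i = \ee^{u/2} x(t_i) - \ee^{-u/2} x(t_{i-1})
= \ee^{u/2} \int_{t_{i-1}}^{t_i} \beta(v) \ee^{-\lambda (t_i - v)}\,\dd w(v),
\end{equation*}
where the second equality is \eqref{OU}. Thus $\zeta_1, \ldots, \zeta_n$ are
independent centered normal variables, and uniformly in $i$,
\begin{equation}\label{var}
\EE[\zeta_i^2] = (1 + \OO(n^{-1})) \int_{t_{i-1}}^{t_i} \beta(v)^2\,\dd v .
\end{equation}
Let
\begin{equation*}
Z_k = \sum_{i=1}^k \zeta_i^2, \qquad
Q_k = \sum_{i=1}^k (\Delta_i^n x)^2, \qquad
G_n = \sum_{i=1}^n (\Delta_i^n \widehat x - \Delta_i^n x)^2 .
\end{equation*}
The theorem rests on two propositions, both valid under $H_0$ and under $H_1$.

\begin{prop}\label{prop1}
Almost surely,
$\max_{k \le n} |Q_k - Z_k| \lesssim n^{-1} \sup_{t \in [0,1]} x(t)^2$.
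\end{prop}

\begin{prop}\label{prop2}
Conditions [A1] and [A2] imply $n G_n = \Op(\varepsilon_n)$, and [A3] implies
$\varepsilon_n \to 0$.
\end{prop}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
By \eqref{var}, $Z_n = \Op(1)$. Since $x$ is continuous, Proposition \ref{prop1}
gives $\max_k |Q_k - Z_k| = \Op(n^{-1})$, and so $Q_n = \Op(1)$. By the Schwarz
inequality and Proposition \ref{prop2},
\begin{equation*}
\max_{k \le n} |\widehat Q_k - Q_k| \le G_n + 2\sqrt{G_n Q_n} = \op(n^{-1/2}).
\end{equation*}
Consequently, under either hypothesis,
\begin{equation}\label{red}
U_n = \sqrt{\frac n2} \max_{k \le n} \Bigl| Z_k - \frac kn Z_n \Bigr| + \op(1).
\end{equation}

Under $H_0$ the $\zeta_i$ have a common variance $\nu_n$, and
$\nu_n/\Delta_n \to (\beta_\ell^*)^2$. The steps of the random walk
$S_k = \sum_{i \le k} (\zeta_i^2/\nu_n - 1)/\sqrt 2$ are i.i.d.\ with mean $0$ and
variance $1$, and their law does not depend on $n$. As $n\Delta_n > 1/2$,
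\eqref{red} becomes
\begin{equation*}
\frac{U_n}{n\Delta_n} = \frac{\nu_n}{\Delta_n} \cdot \frac 1{\sqrt n}
\max_{k \le n} \Bigl| S_k - \frac kn S_n \Bigr| + \op(1).
\end{equation*}
Donsker's theorem \cite[Theorem 8.2]{Bi} states that, for such a walk, the
polygonal path through the points $(k/n, S_k/\sqrt n)$ converges in law in
$C[0,1]$ to a standard Brownian motion. Applying the continuous map
$f \mapsto \sup_t |f(t) - t f(1)|$ and then [B], we obtain the first assertion.
Along a subsequence with $n\Delta_n \to c$, the limit of $T_n$ is thus
$c \sup_t |B^\circ(t)|$, which gives the second.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop1}]
The squares $\zeta_i^2$ and $(\Delta_i^n x)^2$ have the same cross term, so
\begin{equation*}
\zeta_i^2 - (\Delta_i^n x)^2 = (\ee^u - 1) x(t_i)^2 + (\ee^{-u} - 1) x(t_{i-1})^2 .
\end{equation*}
Summation gives
\begin{equation*}
Z_k - Q_k = (\ee^u - 1) \bigl( x(t_k)^2 - x(0)^2 \bigr)
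+ (\ee^u + \ee^{-u} - 2) \sum_{i=0}^{k-1} x(t_i)^2 ,
\end{equation*}
and the two coefficients are $\OO(n^{-1})$ and $\OO(n^{-2})$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop2}]
Let $\omega = (M_1 \cdots M_d)^{-1}$ be the volume of a cell. We pass from
$\widehat x$ to $x$ through the Riemann sum
\begin{equation*}
\widetilde x(t) = \omega \sum_{j \in \mathbb M_d} X_t(y_j) h(y_j;\kappa^*).
\end{equation*}

\textbf{Step 1:} From $\widehat x$ to $\widetilde x$.
These two sums differ only in their weights:
\begin{equation*}
\widehat x(t) - \widetilde x(t) = \sum_{j \in \mathbb M_d} X_t(y_j)
\int_{D_j} \bigl( h(y;\widehat\kappa) - h(y_j;\kappa^*) \bigr)\,\dd y .
\end{equation*}
The smooth function $h$ is Lipschitz on
$\overline D \times \{ |\kappa - \kappa^*| \le 1 \}$. On the event
$\{ |\widehat\kappa - \kappa^*| \le 1 \}$, whose probability tends to one, the
Schwarz inequality therefore gives
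\begin{equation*}
\sum_{i=1}^n (\Delta_i^n \widehat x - \Delta_i^n \widetilde x)^2
\lesssim \bigl( |\widehat\kappa - \kappa^*|^2 + M_{(1)}^{-2} \bigr)
\sum_{i=1}^n \sum_{j \in \mathbb M_d} \omega\, (\Delta_i^n X(y_j))^2 .
\end{equation*}
By \eqref{point} below, the double sum has expectation
$\OO(n \Delta_n^{s \tand 1})$. Markov's inequality and [A2] yield
\begin{equation}\label{step1}
n \sum_{i=1}^n (\Delta_i^n \widehat x - \Delta_i^n \widetilde x)^2
= \Op \bigl( n^2 \Delta_n^{s \tand 1} (R^{-2} + M_{(1)}^{-2}) \bigr).
\end{equation}

\textbf{Step 2:} From $\widetilde x$ to $x$.
For positive integers $m$, $p$ and $q$, the symmetry $j \mapsto 2m - j$ and
summation over the $2m$-th roots of unity give
\begin{align*}
\frac 2m \sum_{j=1}^m \sin \frac{\pi p j}m \sin \frac{\pi q j}m
&= \frac 1{2m} \sum_{j=1}^{2m}
\Bigl( \cos \frac{\pi (p-q) j}m - \cos \frac{\pi (p+q) j}m \Bigr)
\\
&= \ind_{\{ p - q \in 2m\mathbb Z \}} - \ind_{\{ p + q \in 2m\mathbb Z \}} .
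\end{align*}
The exponential factors in $e_l(y) h(y;\kappa^*)$ cancel. Inserting the expansion
of $X_t(y_j)$, we thus find $\widetilde x(t) = \sum_l a_l x_l(t)$ with
\begin{equation*}
a_l = \prod_{k=1}^d \bigl( \ind_{\{ l_k - \ell_k \in 2M_k \mathbb Z \}}
- \ind_{\{ l_k + \ell_k \in 2M_k \mathbb Z \}} \bigr) \in \{-1,0,1\}.
\end{equation*}
Since $\ell_k < M_k$, we have $a_\ell = 1$. Every other $l$ with $a_l \ne 0$ has
coordinates $l_k = |\ell_k + 2M_k z_k|$ for some
$z \in \mathbb Z^d \setminus \{0\}$. This $z$ determines $l$, and
$l_k \ge M_k |z_k|$ for each $k$, so that $|l| \ge M_{(1)} |z|$.
By \eqref{incr} below and $2(1+\alpha) > d$,
\begin{equation*}
\EE \bigl[ (\Delta_i^n \widetilde x - \Delta_i^n x)^2 \bigr]
\lesssim \sum_{l \ne \ell} \frac{a_l^2}{|l|^{2(1+\alpha)}}
\le \sum_{z \in \mathbb Z^d \setminus \{0\}} \frac 1{(M_{(1)} |z|)^{2(1+\alpha)}}
\lesssim \frac 1{M_{(1)}^{2(1+\alpha)}} .
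\end{equation*}
Summing over $i$ and combining with \eqref{step1}, we get
$n G_n = \Op(\varepsilon_n)$.

\textbf{Step 3:} [A3] implies \eqref{eps}.
The term containing $R$ tends to zero by the first part of [A3]. The second part
gives
\begin{equation*}
n = \oo \bigl( M_{(1)}^{4(s \land 1)/3} \bigr).
\end{equation*}
As $4(s \land 1)/3 \le s + 1/3 < 1 + \alpha$, the last term of $\varepsilon_n$
tends to zero. The remaining term is $n^2 \Delta_n^{s \tand 1}/M_{(1)}^2$.
If $s \le 1/2$, it is at most $n^2/M_{(1)}^2$, and $n = \oo(M_{(1)}^{2/3})$.
If $s > 1/2$, it is $\OO(n^{3/2}/M_{(1)}^2)$, and $n = \oo(M_{(1)}^{4/3})$.
It tends to zero in both cases.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
By passing to subsequences, we may assume that
$n\Delta_n \to c \in (\tau_1, 1]$. Let $V(t) = \int_0^{ct} \beta(v)^2\,\dd v$ for
$t \in [0,1]$. By \eqref{var}, the mean of $Z_{\lfloor nt \rfloor}$ tends to
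$V(t)$, and its variance is at most $2 \sum_{i} \EE[\zeta_i^2]^2 = \OO(n^{-1})$.
Therefore
\begin{equation*}
Z_{\lfloor nt \rfloor} - \frac{\lfloor nt \rfloor}n Z_n \pto V(t) - t V(1).
\end{equation*}
The slope of $V$ changes at $\tau_1/c \in (0,1)$, so this limit is nonzero for some
$t \in (0,1)$. By \eqref{red}, $U_n \to \infty$ in probability, and by [C] the same
holds for $T_n$. \qed

\subsection{An auxiliary result}
It remains to prove the second moment bound used in Steps 1 and 2. Bounds of this
kind are standard; compare \cite{BT} and \cite[Section 5.3]{TKU}.

\begin{lem}\label{lem}
Let [A1] hold and let $\sigma$ be bounded. For every bounded real family
$\{a_l\}_{l \in \mathbb N^d}$, the series $\sum_l a_l x_l(t)$ converges in mean
square, and uniformly in $i$,
\begin{equation}\label{incr}
\EE \biggl[ \Bigl( \sum_l a_l \Delta_i^n x_l \Bigr)^2 \biggr]
\lesssim \sum_l a_l^2\, \frac{1 \land (|l|^2 \Delta_n)}{|l|^{2(1+\alpha)}} .
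\end{equation}
In particular, uniformly in $i$ and $y \in \overline D$,
\begin{equation}\label{point}
\EE \bigl[ (\Delta_i^n X(y))^2 \bigr] \lesssim \Delta_n^{s \tand 1}.
\end{equation}
\end{lem}

\begin{proof}
We first claim that for finitely supported $\{b_l\}$, uniformly in $t \in [0,1]$,
\begin{equation}\label{level}
\EE \biggl[ \Bigl( \sum_l b_l x_l(t) \Bigr)^2 \biggr]
\lesssim \sum_l b_l^2 \lambda_l^{-1-\alpha}.
\end{equation}
For $t = 0$, this follows from orthogonality in case a) and from the Schwarz
inequality in case b). The stochastic integrals in \eqref{OU} are centered and
independent over $l$, and their variances are
\begin{equation}\label{ito}
\int_{t'}^t \beta_l(v)^2 \ee^{-2\lambda_l (t-v)}\,\dd v
\lesssim \bigl( 1 - \ee^{-2\lambda_l (t-t')} \bigr) \lambda_l^{-1-\alpha}.
\end{equation}
So \eqref{OU} with $t' = 0$, together with the case $t = 0$ applied to
$b_l \ee^{-\lambda_l t}$, proves \eqref{level}. Since
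$\sum_l \lambda_l^{-1-\alpha} < \infty$, the series converges in mean square for
every bounded family, and \eqref{level} extends to such families.

Now use \eqref{OU} with $t' = t_{i-1}$ and $t = t_i$. It expresses
$\Delta_i^n x_l$ as $(\ee^{-\lambda_l \Delta_n} - 1) x_l(t_{i-1})$ plus a
stochastic integral. By \eqref{level} and \eqref{ito}, the left side of
\eqref{incr} is at most a constant times
\begin{equation*}
\sum_l a_l^2 \bigl\{ (1 - \ee^{-\lambda_l \Delta_n})^2
+ (1 - \ee^{-2\lambda_l \Delta_n}) \bigr\} \lambda_l^{-1-\alpha},
\end{equation*}
and \eqref{incr} follows from $1 - \ee^{-v} \le 1 \land v$.

Finally, take $a_l = e_l(y)$, which is bounded uniformly in $l$ and $y$. At most
$d p^{d-1}$ indices satisfy $\max_k l_k = p$, and for them
$p \le |l| \le \sqrt d\, p$. Since $2(1+\alpha) = 2s + d$,
\begin{equation*}
\EE \bigl[ (\Delta_i^n X(y))^2 \bigr]
\lesssim \Delta_n \sum_{1 \le p \le \Delta_n^{-1/2}} p^{1-2s}
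+ \sum_{p > \Delta_n^{-1/2}} p^{-1-2s}
\lesssim \Delta_n^{s \tand 1}. \qedhere
\end{equation*}
\end{proof}

\end{document}
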